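\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\GTD}{\mathrm{GTD}}
\newcommand{\SGTD}{\mathrm{SGTD}}
\newcommand{\STT}{\mathrm{STT}}
\newcommand{\CGTD}{\mathrm{CGTD}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{The Exact Teaching Dimension for\\ Certifiable Generation of Pattern Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
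A language generator is certifiable if it eventually knows, from the data alone, that its infinite output set is valid. Mansouri, Pour, Velegkas, and Zilles introduced this notion as a strengthening of stability, and showed that two well-chosen examples suffice for stable generation of any erasing pattern language. We ask how many examples it takes to certify one. For patterns with at most $k$ variables over $q\ge2$ letters, we prove that the answer is exactly
\[
\lceil k/q\rceil+1.
\]
This number does not depend on the length of the pattern, and negative examples do not reduce it. For fixed $k$ and $q$, it is attained with examples of polynomial length and a polynomial-time generator. Without a bound on the number of variables, erasing pattern languages are not certifiably generatable over any finite alphabet with at least two letters. Membership queries restore certifiability, but exponentially many negative answers are needed, however much positive data is available.
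\end{abstract}

\section{Introduction}

A generative model is trained on finitely many strings and is then expected to produce an unlimited supply of new ones. Kleinberg and Mullainathan \cite{KM24} formalized this task as \emph{language generation in the limit}, building on Gold's model of identification \cite{Gol67}. An adversary enumerates a target language $K$ from a known collection $\cL$. After each example the learner outputs an infinite set, and from some round on these sets must lie in $K$. Unlike identification, this is possible for every countable collection.

That guarantee does not say when training can end. Kalavasis, Mehrotra, and Velegkas \cite{KMV25} studied \emph{stable} generators, whose output converges. Mansouri, Pour, Velegkas, and Zilles \cite{MPVZ26} introduced \emph{certifiable} generators, which must also announce a round at which the output is guaranteed to be valid. They arranged these notions in a strict hierarchy, with and without membership queries. In the spirit of machine teaching \cite{GK95}, they also defined teaching dimensions, which count the well-chosen examples needed for each kind of success.

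Their main natural test case is the class of \emph{erasing pattern languages} \cite{Ang80,Shi82}. A pattern is a string of letters and variables, such as $xaxby$, and its language is obtained by substituting arbitrary words for the variables. Reidenbach \cite{Rei06,Rei08} showed that this class is not identifiable in the limit over two, three, or four letters. Nevertheless, it is stably generatable from just two examples per language, and its terminal-free subclass is certifiably generatable from one \cite{MPVZ26}. Certification of patterns with terminals is not addressed there. We therefore ask: \emph{how many examples does it take to certify an erasing pattern language, and what does this number depend on?}

Earlier work on pattern languages does not settle this question. Results on teaching \cite{BGZ17,Gao19} and query learning \cite{NL05} concern exact identification, where a lower bound only needs a consistent language that \emph{differs} from the target. To obstruct certification, the consistent languages must have only \emph{finitely many words in common}. Large finite intersections of pattern languages have been used to obstruct uniform generation \cite{ABCK25,MPVZ26}, but there an adversary chooses the sample. A lower bound for certification must defeat every sample that a teacher could choose.

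\paragraph{Main Contributions.}
Our main result (Theorem~\ref{thm:main}) is that the certifiable generation teaching dimension of the erasing pattern languages with at most $k$ variables, over an alphabet of size $q\ge2$, equals $\lceil k/q\rceil+1$. The upper bound certifies a large part of the target: every consistent language contains the language of the target pattern with each variable padded by fixed words. For fixed $k$ and $q$, teacher and generator both run in polynomial time (Theorem~\ref{thm:efficient}). The lower bound is attained by a target with a single variable, and it holds even if the teacher may use negative examples.

Without a bound on the number of variables, certification is impossible (Theorem~\ref{thm:notcert}). Over $\{a,b\}$, for instance, no finite sample of the language of $x\,aab\,x\,bab$ guarantees infinitely many further words. Membership queries make the class certifiable, at a worst-case cost of $2^{\Theta(n)}$ queries for patterns of length $n$ (Theorem~\ref{thm:queries}).

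The teaching dimension for stable generation equals $2$ for all of these classes (Theorem~\ref{thm:dimensions}). Thus unbounded and infinite gaps between stability and certifiability, obtained in \cite{MPVZ26} from purpose-built collections, already occur in a classical family. They are caused by erasure: non-erasing pattern languages can always be certified from two examples.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$. Let $\cL$ be a collection of infinite languages over a countable domain. An \emph{enumeration} of a language lists each of its elements once. A \emph{generator} $\cG$ maps finite sequences of examples to infinite subsets of the domain.

\begin{definition}[\cite{KM24,RLT25,KMV25,CP25,MPVZ26}]
A generator \emph{generates $\cL$ in the limit} if, on every enumeration of every $K\in\cL$, its outputs are subsets of $K$ from some round on. It does so \emph{uniformly} if one round works for all targets and enumerations, and \emph{stably} if its output is always eventually constant.

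A \emph{certifiable} generator may issue a certificate together with its output. It must do so at some round of every enumeration of every $K\in\cL$. Whenever it does, its output must lie in every language of $\cL$ that is consistent with the data seen so far. With \emph{query feedback}, the generator also asks one membership query per round, and the answers are part of the data.
\end{definition}

For finite sets $P$ and $N$, define the \emph{closure}
\[
\cl_\cL(P,N)=\bigcap\{L\in\cL: P\subseteq L,\ N\cap L=\varnothing\},
\qquad \cl_\cL(P)=\cl_\cL(P,\varnothing).
\]
Call $(P,N)$ a \emph{witness} for $K\in\cL$ if $P\subseteq K$, $N\cap K=\varnothing$, and $\cl_\cL(P,N)$ is infinite. The positive and negative data available when a certificate is issued always form a witness.

\begin{definition}[\cite{MPVZ26}]
A finite set $T$ is a \emph{certifiable generation teaching set} for $K$ if $(T,\varnothing)$ is a witness for $K$. The dimension $\CGTD(\cL)$ is the least $n$ such that every $K\in\cL$ has such a set of size at most $n$, or $\infty$ if there is no such $n$.
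\end{definition}

\begin{theorem}[\cite{MPVZ26}]\label{thm:char}
A collection $\cL$ is certifiably generatable if and only if every $K\in\cL$ has a certifiable generation teaching set. If $\cL$ is finite, then $\CGTD(\cL)\le1$.
\end{theorem}

Throughout, $\Sigma$ is a finite alphabet of size $q\ge2$, the letters $a,b\in\Sigma$ are distinct, and $g$ is a fixed word containing each letter of $\Sigma$ exactly once. A \emph{pattern} is a finite string of letters (\emph{terminals}) and variables that contains at least one variable. A \emph{substitution} is a morphism $h$ that fixes the letters and maps each variable to a word of $\Sigma^*$, possibly the empty word $\varepsilon$. The \emph{erasing pattern language} $L(\alpha)$ is the set of all words $h(\alpha)$. Let $\EP_\Sigma$ be the collection of these languages, and let $\EP^k_\Sigma$ be the subcollection given by patterns with at most $k$ distinct variables. If $\alpha$ has the variables $x_1,\dots,x_r$, then $\alpha(U_1,\dots,U_r)$ denotes the result of replacing each $x_t$ by $U_t$.

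The following fact is established in \cite{MPVZ26} in the course of proving that $\EP_\Sigma$ is stably generatable.

\begin{theorem}[\cite{MPVZ26}]\label{thm:twowords}
For every $K\in\EP_\Sigma$, the languages of $\EP_\Sigma$ that have the same first two words as $K$ in shortlex order have infinite intersection.
\end{theorem}

We encode tuples by a classical device for merging several word equations into one (see, e.g., \cite{KMP00}). For $n\ge2$ and words or patterns $U_1,\dots,U_n$, let
\[
\tup{U_1,\dots,U_n}=(U_1\,a\,U_2\,a\cdots a\,U_n)\,(U_1\,b\,U_2\,b\cdots b\,U_n).
\]
Substitutions act on this expression entry by entry. On tuples of words the encoding is injective, because its two halves have equal length and differ exactly at the separators.

\section{Certifiable Generation of Pattern Languages}\label{sec:cert}

An erasing pattern can cover any finite sample by spelling each word letter by letter with its own private variables, which are erased in the other words. For an index $i$, take variables $z_{i,c}$ for $c\in\Sigma$, and let $[v]_i$ be the word $v$ with each letter $c$ replaced by $z_{i,c}$. Let $\eta_i$ be the substitution that maps $z_{i,c}$ to $c$ for all $c$ and erases every other variable.

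To keep such a pattern from sharing infinitely many words with the target, we make all its variables occur at a place where the target has a constant. Mousawi and Zilles \cite{MZ26} tie variables to a second block in a related way to rule out tell-tales for relational patterns.

\begin{lemma}\label{lem:prefix}
Let $\gamma$ be a pattern whose only variable is $x$, and let $\alpha=\tup{\gamma,g,\dots,g}$ with $d\ge1$ copies of $g$. Let $u_1,\dots,u_n$ be words that all have $u_1$ as a prefix. Let $N\subseteq\Sigma^*\setminus L(\alpha)$ satisfy $|N|<2^d-1$. Then there is a pattern $\beta$ with $(n-1)q+1$ variables such that
\[
\alpha(u_1),\dots,\alpha(u_n)\in L(\beta),\qquad N\cap L(\beta)=\varnothing,\qquad |L(\alpha)\cap L(\beta)|<\infty.
\]
\end{lemma}

\begin{proof}
Write $u_i=u_1v_i$. With one further variable $y$, let
\[
X=u_1[v_2]_2\cdots[v_n]_n,\qquad W=y\,[g]_2\cdots[g]_n.
\]
For nonempty $I\subseteq[d]$, define $\beta_I=\tup{\gamma(X),Y_1,\dots,Y_d}$, where $Y_j=W$ for $j\in I$ and $Y_j=g$ otherwise. This pattern has $(n-1)q+1$ variables, and all of them occur in $W$. Mapping $y$ to $g$ and erasing the other variables produces $\alpha(u_1)$. For $i\ge2$, we have $\eta_i(\beta_I)=\alpha(u_i)$.

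If $h(W)=g$, then $h(\beta_I)=\alpha(h(X))\in L(\alpha)$. Conversely, if $h(\beta_I)\in L(\alpha)$, then injectivity of the encoding gives $h(W)=g$. In that case every variable is mapped to a factor of $g$. Hence $L(\alpha)\cap L(\beta_I)$ is finite.

Finally, suppose that $h(\beta_I)\notin L(\alpha)$. Then $h(W)\ne g$, so $I=\{j:h(Y_j)\ne g\}$ can be read off from the word $h(\beta_I)$. Each word of $N$ therefore belongs to at most one of the $2^d-1$ languages $L(\beta_I)$, and one of them avoids $N$.
\end{proof}

\begin{theorem}\label{thm:notcert}
The collection $\EP_\Sigma$ is not certifiably generatable. Specifically, the language of the pattern $xagxbg$ has no certifiable generation teaching set.
\end{theorem}

\begin{proof}
The pattern is $\alpha=\tup{x,g}$. Given a finite set $T\subseteq L(\alpha)$, apply Lemma~\ref{lem:prefix} to the words of $\{\alpha(\varepsilon)\}\cup T$, with $u_1=\varepsilon$ and $N=\varnothing$. The closure of $T$ lies in the finite set $L(\alpha)\cap L(\beta)$. Now use Theorem~\ref{thm:char}.
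\end{proof}

\begin{remark}\label{rem:uniform}
The proof in \cite{MPVZ26} that $\EP_\Sigma$ is not uniformly generatable uses unboundedly many variables, but two suffice. The intersection $L(\tup{x,xy})\cap L(\tup{x,a^n})$ consists of the $n+1$ words $\tup{a^i,a^n}$ with $0\le i\le n$. After these words have been seen, no infinite output is valid for both languages.
\end{remark}

\section{Certifiable Generation of Pattern Languages with Query Feedback}\label{sec:queries}

By Theorem~\ref{thm:twowords}, a generator could certify if it knew that it had seen the first two words of the target. Queries can establish this by exhaustive search. Up to the constant in the exponent, no strategy does better.

\begin{theorem}\label{thm:queries}
The collection $\EP_\Sigma$ is certifiably generatable with query feedback. Moreover:
\begin{enumerate}
\item[(i)] There is a generator that certifies within $2q^n$ rounds whenever the target is defined by a pattern of length $n$.
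\item[(ii)] For every $d\ge1$, there is a one-variable pattern $\alpha$ of length $2(q+1)d+2$ such that every witness $(P,N)$ for $L(\alpha)$ has $|N|\ge2^d-1$. Hence every certifiable generator, on every enumeration of $L(\alpha)$, receives at least $2^d-1$ negative answers before it certifies.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Query $\Sigma^*$ in shortlex order until two answers are positive. All consistent languages then have the same first two words. By Theorem~\ref{thm:twowords} their intersection is infinite, so the generator can output it and certify. A pattern of length $n$ generates at least two words of length at most $n$, and $\Sigma^*$ has fewer than $2q^n$ such words.

(ii) Let $\alpha=\tup{x,g,\dots,g}$ with $d$ copies of $g$. Suppose that $P\subseteq L(\alpha)$ is finite, $N\cap L(\alpha)=\varnothing$, and $|N|<2^d-1$. Lemma~\ref{lem:prefix}, applied to $\{\alpha(\varepsilon)\}\cup P$, gives a language that is consistent with $(P,N)$ and has finite intersection with $L(\alpha)$. So $(P,N)$ is not a witness.
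\end{proof}

\section{Certifiable Generation of Pattern Languages with a Teacher}\label{sec:teaching}

The patterns in Lemma~\ref{lem:prefix} spend $q$ variables on each example after the first. We now show that a teacher can force this cost, and cannot force more.

\begin{theorem}\label{thm:main}
For every $k\ge1$ and every finite alphabet $\Sigma$ of size $q\ge2$,
\[
\CGTD(\EP^k_\Sigma)=\lceil k/q\rceil+1.
\]
Moreover, there is a one-variable pattern language for which every witness $(P,N)$ with respect to $\EP^k_\Sigma$ satisfies $|P|+|N|\ge\lceil k/q\rceil+1$.
\end{theorem}

In the rest of this section, fix $k$ and put $m=\lceil k/q\rceil$, so that
\begin{equation}\label{eq:m}
(m-1)q+1\le k\le mq.
\end{equation}

\subsection{The Upper Bound}

We count the variables of a consistent pattern that are used for the first time by each example. Such a count is the usual way to verify Wright's finite elasticity condition \cite{Wri89} when the number of variables is bounded. We also use runs of distinct lengths as markers, a standard tool for pattern languages \cite{Rei06,Gao19}. The new step is a dimension argument showing that a consistent pattern must either spend a new variable on \emph{every letter} or contain a padded copy of the target. It needs only a bounded number of markers, which will let us charge one variable to the first example as well.

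A \emph{$c$-run} of a word is a maximal nonempty block of consecutive letters $c$. For each $c\in\Sigma$, fix a letter $\bar c\ne c$. Let $\alpha$ be a pattern with variables $x_1,\dots,x_r$, where $r\le k$. Put
\[
D=2k+1,\qquad E=3q(D+1)|\alpha|,\qquad J_t=\{(t-1)(D+1)+1,\dots,t(D+1)\}\quad(t\in[r]).
\]
For an integer $B\ge2$, define the following word, with products taken in a fixed order:
\[
R_t(B)=\prod_{c\in\Sigma}\ \prod_{j\in J_t}\bar c\;c^{B^j}\,\bar c.
\]
Let $w_0=\alpha((ab)^E,\dots,(ab)^E)$, and let $u_{0,t}=\varepsilon$ for all $t$. For $i\ge1$, define recursively
\[
M_i=\max_{0\le j<i}|w_j|,\qquad B_i=D!\,M_i^D+1,
\]
\[
u_{i,t}=u_{i-1,t}\,R_t(B_i)\,u_{i-1,t},\qquad w_i=\alpha(u_{i,1},\dots,u_{i,r}).
\]
The teaching set is $T(\alpha)=\{w_0,\dots,w_m\}\subseteq L(\alpha)$. The \emph{padded patterns} are
\[
\alpha^{(i)}=\alpha(u_{i,1}\,x_1\,u_{i,1},\ \dots,\ u_{i,r}\,x_r\,u_{i,r}).
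\]
Since $u_{i+1,t}$ begins and ends with $u_{i,t}$, we have $L(\alpha^{(i+1)})\subseteq L(\alpha^{(i)})$.

Call the displayed factors $c^{B_i^j}$ in the blocks $R_t(B_i)$ the \emph{markers} of $w_i$. Each marker is a run. The number of letters of $w_i$ outside its markers is at most
\[
2\,|\alpha(u_{i-1,1},\dots,u_{i-1,r})|+E\le3M_i<B_i.
\]
Thus every run of length at least $B_i$ is a marker. Since the sets $J_t$ are disjoint, we obtain:
\begin{itemize}
\item[($*$)] For $c\in\Sigma$ and $j\in J_t$, the $c$-runs of $w_i$ of length $B_i^j$ are exactly the copies of one marker of $u_{i,t}$, with one copy for each occurrence of $x_t$ in $\alpha$.
\end{itemize}

\begin{lemma}\label{lem:pad}
Let $\beta$ have at most $k$ variables, and let $h(\beta)=w_i$ with $i\ge1$. Suppose that there is a letter $c$ such that every symbol of $\beta$ whose image under $h$ lies in $c^+$ occurs at most $M_i$ times in $\beta$. Then $L(\alpha^{(i)})\subseteq L(\beta)$.
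\end{lemma}

\begin{proof}
Write $M=M_i$ and $B=B_i$. Each occurrence of a symbol in $\beta$ occupies an interval of $w_i$. Call a run of $w_i$ \emph{enclosed} if the run and a letter on each side of it lie in one such interval.

\textbf{Runs that are not enclosed.}
Let $\theta\in\mathbb Z^D$ list the number $1$ and, for each variable $z$ of $\beta$, the lengths of the longest prefix and the longest suffix of $h(z)$ that lie in $c^*$. Pad $\theta$ with zeros if necessary. We claim that every $c$-run $\rho$ that is not enclosed has length $\nu\cdot\theta$ for some $\nu\in\{0,\dots,M\}^D$.

Consider a symbol occurrence whose interval meets $\rho$. If its image lies in $c^+$, then the whole interval lies in $\rho$, and its length is an entry of $\theta$. By assumption, each such symbol contributes at most $M$ times. Otherwise the symbol is a variable $z$, and $h(z)$ contains a letter other than $c$. The part of $\rho$ in this interval is then a run of $h(z)$. It is a prefix or a suffix of $h(z)$, since $\rho$ is not enclosed. In the first case $\rho$ ends in this interval, and in the second case $\rho$ begins in it. So each of these two cases arises at most once. Adding the contributions proves the claim.

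\textbf{Some marker is always enclosed.}
Fix $t\in[r]$. We claim that there is $j_t\in J_t$ such that all $c$-runs of length $B^{j_t}$ are enclosed. Otherwise, for each $j\in J_t$ we have $B^j=\nu_j\cdot\theta$ with $\nu_j\in\{0,\dots,M\}^D$. These $D+1$ vectors are linearly dependent. Cramer's rule, applied to a minimal dependent subfamily, gives integers $\lambda_j$, not all zero, with
\[
\sum_{j\in J_t}\lambda_j\nu_j=0\qquad\text{and}\qquad|\lambda_j|\le D!\,M^D<B.
\]
Hence $\sum_j\lambda_jB^j=0$. For the least $j$ with $\lambda_j\ne0$, this forces $B$ to divide $\lambda_j$, a contradiction.

\textbf{Replacing the enclosed markers.}
Put $\ell_t=B^{j_t}$, and write $u_{i,t}=p_t\,c^{\ell_t}\,p_t'$ around the marker $c^{\ell_t}$. Let $v_1,\dots,v_r$ be arbitrary words. Obtain a substitution $h'$ from $h$ as follows. In every image $h(z)$, and simultaneously for all $t$, replace each $c$-run of length $\ell_t$ that is neither a prefix nor a suffix of $h(z)$ by
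\[
c^{\ell_t}\,p_t'\,v_t\,p_t\,c^{\ell_t}.
\]
The effect on $h(\beta)=w_i$ is to replace exactly the enclosed $c$-runs of the lengths $\ell_1,\dots,\ell_r$. By the choice of $j_t$, these are all the $c$-runs of those lengths. By ($*$), the image $u_{i,t}$ of each occurrence of $x_t$ in $\alpha$ becomes $u_{i,t}v_tu_{i,t}$, and nothing else changes. Therefore $h'(\beta)=\alpha^{(i)}(v_1,\dots,v_r)$.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\alpha$ and $\beta$ have at most $k$ variables each and $T(\alpha)\subseteq L(\beta)$, then $L(\alpha^{(m)})\subseteq L(\beta)$. In particular, $\CGTD(\EP^k_\Sigma)\le m+1$.
\end{proposition}

\begin{proof}
Choose substitutions with $h_i(\beta)=w_i$ for $0\le i\le m$. Let $V_i$ be the set of variables of $\beta$ that have a nonempty image under at least one of $h_0,\dots,h_i$.

We first show that $V_0\ne\varnothing$. Otherwise $w_0$ is the string of terminals of $\beta$, and hence a subsequence of $w_1$. But $w_1$ is a concatenation of at most $E$ powers of single letters, and so is each of its subsequences. This is impossible for $w_0$, which contains $(ab)^E$.

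If $|V_i\setminus V_{i-1}|\ge q$ held for all $i\in[m]$, then $\beta$ would have at least $mq+1$ variables, contrary to \eqref{eq:m}. So there is $i\in[m]$ with $|V_i\setminus V_{i-1}|<q$. Choose a letter $c$ such that $h_i$ maps no variable of $V_i\setminus V_{i-1}$ into $c^+$. Every symbol that $h_i$ maps into $c^+$ is then the terminal $c$ or a variable of $V_{i-1}$. Such a symbol has a nonempty image under some $h_j$ with $j<i$, so it occurs at most $|w_j|\le M_i$ times in $\beta$. Lemma~\ref{lem:pad} gives $L(\beta)\supseteq L(\alpha^{(i)})\supseteq L(\alpha^{(m)})$.
\end{proof}

The generator can recognize these teaching sets without searching through the consistent patterns.

\begin{theorem}\label{thm:efficient}
Fix $k$ and $\Sigma$. The set $T(\alpha)$ can be computed in time polynomial in $|\alpha|$. There is a certifiable generator for $\EP^k_\Sigma$ that outputs patterns, runs in time polynomial in the total length of its input, and has certified as soon as $T(\alpha)$ has appeared, where $L(\alpha)$ is the target.
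\end{theorem}

\begin{proof}
\emph{(Sketch.)} By ($*$), the pattern $\alpha$ is one of polynomially many candidates that can be read off from $w_m$. The generator tests whether the teaching set of some candidate is contained in the sample. Appendix~\ref{app} gives the details.
\end{proof}

\subsection{The Lower Bound}

Lemma~\ref{lem:prefix} defeats $n$ examples with $(n-1)q+1$ variables when one of the substituted words is a prefix of all the others. Adding $\varepsilon$ to the list always creates this situation, but it costs $q$ more variables. The exact bound therefore needs a second construction, for words that branch. It covers one of the words with a single unrestricted variable, and forces that variable to vanish whenever the private variables are in use.

Taking products over all pairs $(c,c')\in\Sigma^2$ in a fixed order, define the words
\[
F=\prod_{(c,c')}c\,c'\,c,\qquad H=\prod_{(c,c')}c,\qquad C=g\,ab\,F\,H.
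\]

\begin{lemma}\label{lem:branch}
Let $\gamma=(xC)^3$, and let $u_1,\dots,u_n$ be words none of which is a prefix of all the others. Then there are patterns $\delta$ and $\delta'$, each with $(n-1)q+1$ variables, such that $L(\gamma)\cap L(\delta)\cap L(\delta')$ is finite and contains $\gamma(u_1),\dots,\gamma(u_n)$.
\end{lemma}

\begin{proof}
Let $p$ be the longest common prefix of the words, and write $u_i=pv_i$. Every $v_i$ is nonempty, and two of them begin with different letters. After renumbering, $v_1=ev$ for a letter $e$, and $v_2$ begins with a letter $e'\ne e$. Write $g=g'eg''$.

\textbf{The pattern $\delta$.}
For $c\in\Sigma$, let $Z_c=z_{2,c}\cdots z_{n,c}$. For a word $w$, let $Z(w)$ be obtained by replacing each letter $c$ with $Z_c$. Define
\[
X=p\,[v_2]_2\cdots[v_n]_n\,Z(g')\,e\,Z(g''),\qquad
\Phi=\prod_{(c,c')}c\,Z_{c'}Z_c,\qquad
\Psi=\prod_{(c,c')}Z_cZ_{c'}\,c.
\]
With one further variable $y$, let $\delta=U_1U_2U_3$, where
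\begin{align*}
U_1&=X\cdot y\,Z_aZ_b\cdot\Phi\cdot Z(H),\\
U_2&=X\cdot Z_a\,y\,Z_b\cdot\Phi\cdot Z(H),\\
U_3&=X\cdot Z_aZ_b\,y\cdot\Psi\cdot Z(H).
\end{align*}
This pattern has $(n-1)q+1$ variables.

For $i\ge2$, we have $\eta_i(Z_c)=c$ and $\eta_i(y)=\varepsilon$. Hence $\eta_i(U_j)=pv_i\,g\,ab\,FH=u_iC$ for each $j$, and $\gamma(u_i)\in L(\delta)$. If $h$ erases all the variables $z_{i,c}$, then
\begin{equation}\label{eq:erased}
h(U_1)=h(U_2)=h(U_3)=p\,e\,h(y)\,H.
\end{equation}
Choosing $h(y)=v\,g\,ab\,F$ shows that $\gamma(u_1)\in L(\delta)$.

\textbf{The intersection with $L(\gamma)$.}
Suppose that $h(\delta)=\gamma(u)$, and write $Y=h(y)$ and $A_c=h(Z_c)$. The strings $U_1,U_2,U_3$ are permutations of one another, so their images have equal length. Hence all three images equal $uC$. Corresponding displayed factors also have images of equal length, as do corresponding factors of $\Phi$ and $\Psi$. Comparing them gives
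\begin{equation}\label{eq:gadget}
YA_a=A_aY,\qquad YA_b=A_bY,\qquad c\,A_{c'}A_c=A_cA_{c'}\,c\quad\text{for all }c,c'\in\Sigma.
\end{equation}
For $c'=c$, the last equation says that $A_c^2$ commutes with $c$. Thus $A_c=c^{n_c}$ for some $n_c\ge0$. For $c'\ne c$, it now reads
\[
c\,(c')^{n_{c'}}\,c^{n_c}=c^{n_c}\,(c')^{n_{c'}}\,c,
\]
so $n_{c'}>0$ implies $n_c=1$. Since $q\ge2$, either all the $n_c$ equal $0$ or all equal $1$.

If all equal $1$, then $Y$ commutes with both $a$ and $b$ by \eqref{eq:gadget}, so $Y=\varepsilon$. Every $h(z_{i,c})$ has length at most one, so only finitely many words arise in this case. If all equal $0$, then $uC$ begins with $pe$ by \eqref{eq:erased}. Hence $uC$ begins with $pe$ for all but finitely many $u$ with $\gamma(u)\in L(\delta)$.

Define $\delta'$ in the same way, with the roles of $u_1$ and $u_2$ exchanged. Then $uC$ begins with $pe'$ for all but finitely many $u$ with $\gamma(u)\in L(\delta')$. Since $e\ne e'$, the triple intersection is finite.
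\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $\alpha=\tup{(xC)^3,g,\dots,g}$ with $d=m+1$ copies of $g$. Let $P\subseteq L(\alpha)$ and $N\subseteq\Sigma^*\setminus L(\alpha)$ satisfy $|P|+|N|\le m$. Note that $|N|<2^d-1$.

\textbf{Case 1: $|P|<m$.} Apply Lemma~\ref{lem:prefix} to $N$ and the at most $m$ words of $\{\alpha(\varepsilon)\}\cup P$.

\textbf{Case 2: $|P|=m$.} Then $N=\varnothing$ and $P=\{\alpha(u_1),\dots,\alpha(u_m)\}$. If some $u_i$ is a prefix of all the others, apply Lemma~\ref{lem:prefix}. Otherwise, take $\delta$ and $\delta'$ from Lemma~\ref{lem:branch}, and form $\tup{\delta,g,\dots,g}$ and $\tup{\delta',g,\dots,g}$ with $d$ copies of $g$. By injectivity of the encoding, their languages and $L(\alpha)$ have a finite common intersection, which contains $P$.

In each case we obtain one or two patterns that are consistent with $(P,N)$ and whose languages, together with $L(\alpha)$, have finite intersection. They have at most $(m-1)q+1\le k$ variables by \eqref{eq:m}. So $(P,N)$ is not a witness for $L(\alpha)$.
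\end{proof}

Both bounds extend to bounded unions, as we show in Appendix~\ref{app}.

\begin{corollary}\label{cor:unions}
Let $\mathcal U$ be the collection of nonempty unions of at most $s$ languages from $\EP^k_\Sigma$. Then
\[
s\lceil k/q\rceil+1\le\CGTD(\mathcal U)\le s(\lfloor k/q\rfloor+1)+1.
\]
The two bounds coincide unless $q$ divides $k$.
\end{corollary}

\subsection{$\CGTD$ versus the Other Teaching Dimensions}

We finish by computing the three other parameters of \cite{MPVZ26}. A finite set $T\subseteq K$ is a \emph{generation teaching set} for a generator $\cG$ if $\cG(\sigma)\subseteq K$ for every sequence $\sigma$ over $K$ that contains $T$. It is \emph{stable} if, in addition, extending such a sequence by new elements of $K$ never changes the output. The least uniform bounds on the sizes of these sets, over all generators, are $\GTD(\cL)$ and $\SGTD(\cL)$.

The \emph{stable non-clashing positive witness size} $\STT(\cL)$ is the least uniform bound on the sizes of sets $T_L\subseteq L$ with two properties: languages assigned the same set have infinite intersection, and $T_L\cup T_{L'}\subseteq L\cap L'$ implies $T_L=T_{L'}$. The inequalities $\GTD\le\SGTD\le\STT\le\CGTD$ hold for all collections \cite{MPVZ26}, and $\GTD\le1$ holds for countable ones \cite{LHJG26}.

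\begin{theorem}\label{thm:dimensions}
(i) If $\cL=\EP_\Sigma$, or $\cL=\EP^k_\Sigma$ for some $k\ge1$, then $\GTD(\cL)=1$ and $\SGTD(\cL)=\STT(\cL)=2$.

(ii) If variables may only be replaced by nonempty words, then the resulting collection has $\CGTD=2$, with or without a bound on the number of variables.
\end{theorem}

The proof is in Appendix~\ref{app}. Table~\ref{tab} collects the results for erasing patterns.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc|cccc}
Variables & Uniform & Certifiable & Cert.\ with queries & $\GTD$ & $\SGTD$ & $\STT$ & $\CGTD$\\ \hline
one & open & yes & yes & 1 & 2 & 2 & $2$\\
at most $k$, $k\ge2$ & no & yes & yes & 1 & 2 & 2 & $\lceil k/q\rceil+1$\\
unbounded & no & no & yes & 1 & 2 & 2 & $\infty$
\end{tabular}
\caption{Erasing pattern languages over $q\ge2$ letters. Non-uniformity in the last row and the bound $\STT\le2$ are from \cite{MPVZ26}. The bound $\GTD\le1$ is from \cite{LHJG26}.}
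\label{tab}
\end{table}

\section{Conclusion}

Two examples make a generator for erasing pattern languages converge, but $\lceil k/q\rceil+1$ are needed before it can know that its output is valid. The cost comes from the number of variables in the patterns that must be ruled out, since the hardest targets have only one variable themselves. When that number is unbounded, positive data cannot suffice, and exponentially many negative answers are required.

Two cases remain open. The first is the exact value in Corollary~\ref{cor:unions} when $q$ divides $k$ and $s\ge2$. The second is whether $\EP^1_\Sigma$ is uniformly generatable. The words of $L(\tup{x,U})\cap L(\tup{x,V})$ correspond to the solutions of the one-variable word equation $U=V$. A positive answer would therefore generalize the constant bound of Nowotka and Saarela \cite{NS18} on the size of finite solution sets of such equations.

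\paragraph{AI Disclosure.} This paper, including its proofs, was produced by an AI system. The proofs have not been checked with a proof assistant.

\begin{thebibliography}{MPVZ26}

\bibitem[ABCK25]{ABCK25} M.~Arenas, P.~Barcel\'o, L.~Cofr\'e, and A.~Kozachinskiy. Language generation: Complexity barriers and implications for learning. Preprint, 2025.

\bibitem[Ang80]{Ang80} D.~Angluin. Finding patterns common to a set of strings. \emph{J. Comput. Syst. Sci.}, 21:46--62, 1980.

\bibitem[BGZ17]{BGZ17} F.~Bayeh, Z.~Gao, and S.~Zilles. Erasing pattern languages distinguishable by a finite number of strings. In \emph{ALT}, 2017.

\bibitem[CP25]{CP25} M.~Charikar and C.~Pabbaraju. Exploring facets of language generation in the limit. In \emph{COLT}, 2025.

\bibitem[Gao19]{Gao19} Z.~Gao. The teaching complexity of erasing pattern languages with bounded variable frequency. arXiv:1905.07737, 2019.

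\bibitem[GK95]{GK95} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{J. Comput. Syst. Sci.}, 50:20--31, 1995.

\bibitem[Gol67]{Gol67} E.~M. Gold. Language identification in the limit. \emph{Inf. Control}, 10:447--474, 1967.

\bibitem[KM24]{KM24} J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024.

\bibitem[KMP00]{KMP00} J.~Karhum\"aki, F.~Mignosi, and W.~Plandowski. The expressibility of languages and relations by word equations. \emph{J. ACM}, 47:483--505, 2000.

\bibitem[KMV25]{KMV25} A.~Kalavasis, A.~Mehrotra, and G.~Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. In \emph{STOC}, 2025.

\bibitem[LHJG26]{LHJG26} X.~Li, A.~Han, J.~Jiang, and J.~Gao. Characterizing language generation in the limit: Finite witnesses and a separation-width hierarchy. arXiv:2609.10525, 2026.

\bibitem[MPVZ26]{MPVZ26} F.~Mansouri, A.~F. Pour, G.~Velegkas, and S.~Zilles. Query feedback and teaching for stable and certifiable language generation. arXiv:2610.28918, 2026.

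\bibitem[MZ26]{MZ26} S.~M. Mousawi and S.~Zilles. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.

\bibitem[NL05]{NL05} J.~Nessel and S.~Lange. Learning erasing pattern languages with queries. \emph{Theor. Comput. Sci.}, 348:41--57, 2005.

\bibitem[NS18]{NS18} D.~Nowotka and A.~Saarela. An optimal bound on the solution sets of one-variable word equations and its consequences. arXiv:1805.09535, 2018.

\bibitem[Rei06]{Rei06} D.~Reidenbach. A non-learnable class of E-pattern languages. \emph{Theor. Comput. Sci.}, 350:91--102, 2006.

\bibitem[Rei08]{Rei08} D.~Reidenbach. Discontinuities in pattern inference. \emph{Theor. Comput. Sci.}, 397:166--193, 2008.

\bibitem[RLT25]{RLT25} V.~Raman, J.~Li, and A.~Tewari. Generation through the lens of learning theory. In \emph{COLT}, 2025.

\bibitem[Shi82]{Shi82} T.~Shinohara. Polynomial time inference of extended regular pattern languages. In \emph{RIMS Symposia on Software Science and Engineering}, 1982.

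\bibitem[Wri89]{Wri89} K.~Wright. Identification of unions of languages drawn from an identifiable class. In \emph{COLT}, 1989.

\end{thebibliography}

\appendix

\section{Proofs Omitted from Section~\ref{sec:teaching}}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
With $k$ and $q$ fixed, we have $|w_0|=O(|\alpha|^2)$. Counting the letters outside and inside markers gives
\[
|w_i|\le3M_i+q(D+1)\,|\alpha|\,B_i^{k(D+1)},
\]
which is polynomial in $M_i$ and $|\alpha|$. Since $m$ is a constant, $T(\alpha)$ and $\alpha^{(m)}$ have polynomial size and can be computed in polynomial time.

Let $S$ be the current sample. The generator considers each $w\in S$ and each tuple $(f_1,\dots,f_r)$ of distinct nonempty factors of $w$, with $1\le r\le k$, such that all occurrences of these factors in $w$ are pairwise disjoint. It replaces every occurrence of $f_t$ by $x_t$ to obtain a pattern $\pi$, and tests whether $T(\pi)\subseteq S$. At the first success it outputs $\pi^{(m)}$ and certifies, and it keeps this output from then on. Before that, it outputs the pattern $x$ without a certificate. Each word $w$ yields $O(|w|^{2k})$ candidates of length at most $|w|$, so the running time is polynomial.

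The certificate is sound by Proposition~\ref{prop:upper} applied to $\pi$. Now suppose that $T(\alpha)\subseteq S$. The word $u_{m,t}$ contains a marker together with its two neighbouring letters. By ($*$), its occurrences in $w_m$ are therefore exactly the images of the occurrences of $x_t$ in $\alpha$. So $w=w_m$ and $f_t=u_{m,t}$ give the successful candidate $\pi=\alpha$, and the generator has certified by this round.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unions}]
\textbf{Lower bound.} Let $\alpha$ be the pattern from the proof of Theorem~\ref{thm:main}, and let $T\subseteq L(\alpha)$ have size at most $sm$. Split $T$ into sets $T_1,\dots,T_s$ of size at most $m$. Each $T_j$ has finite closure in $\EP^k_\Sigma$. For a word $w$ outside these $s$ closures, choose $L_j\in\EP^k_\Sigma$ with $T_j\subseteq L_j$ and $w\notin L_j$. The union of the $L_j$ contains $T$ and omits $w$. Hence $\cl_{\mathcal U}(T)$ is finite.

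\textbf{Upper bound.} Let $L(\alpha)$ be one of the languages forming the target, and put $n=s(\lfloor k/q\rfloor+1)$. Use the examples $w_0,\dots,w_n$ constructed from $\alpha$. Any union in $\mathcal U$ that contains them has a member $L(\beta)$ containing $w_i$ for at least $\lfloor k/q\rfloor+2$ indices $i$. Fix a substitution for each of these indices, and go through them in increasing order.

More than $k/q$ indices follow the first. So at one of them, say $i$, fewer than $q$ variables receive a nonempty image for the first time. Choose a letter $c$ such that none of these variables is mapped into $c^+$ at index $i$. Every symbol mapped into $c^+$ at index $i$ had a nonempty image at an earlier index, so it occurs at most $M_i$ times in $\beta$. Lemma~\ref{lem:pad} gives $L(\beta)\supseteq L(\alpha^{(i)})\supseteq L(\alpha^{(n)})$. The closure of the examples therefore contains the infinite set $L(\alpha^{(n)})$.
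\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimensions}]
(i) The collection is countable and $L(ax)\cap L(bx)=\varnothing$, so $\GTD(\cL)=1$.

Following \cite{MPVZ26}, assign to each language its first two words in shortlex order. Languages assigned the same pair have infinite intersection by Theorem~\ref{thm:twowords}. If two languages contain each other's pairs, then the pairs coincide by minimality. Hence $\SGTD(\cL)\le\STT(\cL)\le2$.

For the lower bound we use a locking argument from the same paper. Suppose that $\cG$ has stable teaching sets of size at most one. Then $\Sigma^*=L(x)$ has one of the form $\{w\}$, since an empty set can be enlarged. Let $G$ be the output on the one-element sequence $(w)$. No continuation changes this output. For any $L\in\cL$ containing $w$, we can continue with the unseen part of the teaching set of $L$, and so $G\subseteq L$. Thus $G\subseteq\bigcap_{n\ge1}L(wx^n)=\{w\}$, although $G$ is infinite. Hence $\SGTD(\cL)\ge2$.

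(ii) Let $K$ be a non-erasing pattern language, and pick $w\in K$. A pattern that generates $w$ without erasing has length at most $|w|$. So the languages of the collection that contain $w$ form a finite collection $\mathcal F$, as observed in \cite{Ang80}. By Theorem~\ref{thm:char}, some $T\subseteq K$ with $|T|\le1$ has infinite closure in $\mathcal F$. Then $T\cup\{w\}$ has the same closure in the whole collection, so $\CGTD\le2$.

For the lower bound, take the non-erasing language of $aabbx$. Each of its words $aabbv$ is also generated, without erasing, by the one-variable patterns $xxbbv$ and $aaxxv$. A word common to these two languages gives an equation $uubb=aau'u'$ with $|u|=|u'|=n\ge1$. If $n\ge2$, then $u$ begins with $aa$ and $u'$ ends with $bb$. Positions $n+1$ and $n+2$ then read $aa$ on the left and $bb$ on the right, which is impossible. So $n=1$, and the intersection is $\{aabbv\}$. No set of size at most one certifies this target.
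\end{proof}

\end{document}
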